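# ON THE LIMITS OF LOW-DEGREE PENALTIES FOR METROPOLIS RELAXATION AND ANNEALING WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robini, Bresler and Magnin (2002) showed that a Metropolis chain with a slowly increasing multiple of a penalty $V$ samples a constrained Gibbs distribution with error $O(T^{-1/(1+\kappa)})$ after $T$ steps. Here $\kappa$ is the ratio of the critical height of $V$ to its smallest positive value. The feasible set does not determine $V$, and we ask how much a better choice can gain. Fix $k\ge2$, and consider polynomial penalties of degree at most $k$ on $\{0,1\}^n$, without auxiliary variables, and symmetric proposals that change at most a small fixed fraction of the bits. We construct a feasible set which has such a penalty, but for which every such penalty has $\kappa\ge\exp(\Omega(n^k\ln n))$. This order is the largest possible. Consequently, the convergence exponent, optimized over these penalties and all nondecreasing schedules, is $\exp(-\Theta(n^k\ln n))$ in the worst case. The construction also gives facets of the Boolean quadric polytope with coefficients of size $\exp(\Theta(n^2\ln n))$.

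*AMS subject classification:* primary 60J10, 65C05; secondary 90C09, 52B12. *Keywords:* Metropolis dynamics, constrained simulation, penalty functions, critical height, pseudo-Boolean polynomials.

## 1 Introduction

Let $\Omega=\{0,1\}^n$, let $U:\Omega\to\mathbb R$, and let $F$ be a nonempty proper subset of $\Omega$. A *penalty* for $F$ is a function $V$ that is zero on $F$ and positive elsewhere. Given a symmetric irreducible Markov kernel $q$, put

$$P_{\beta,\theta}(x,y)=q(x,y)\exp\big(-\beta(W_\theta(y)-W_\theta(x))^+\big)\quad(y\ne x),\qquad W_\theta=U+\theta V.$$

The invariant law of this kernel is $\pi_{\beta,\theta}\propto e^{-\beta W_\theta}$. We consider the chain $(X_t)_{0\le t\le T}$ with transitions $P_{\beta_t,\theta_t}$, where

$$0<\beta_1\le\dots\le\beta_T,\qquad 0\le\theta_1\le\dots\le\theta_T. \tag{1.1}$$

In *relaxation*, $\beta_t\equiv\beta$ and the target is $\pi_{\beta,\infty}\propto\mathbf 1_Fe^{-\beta U}$. In *annealing*, $\beta_t$ grows too and the aim is to minimize $U$ over $F$.

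Let $V(x,y)$ be the minimum, over $q$-paths from $x$ to $y$, of the largest value of $V$ on the path. The critical height (Holley and Stroock (1988)) and the gap of $V$ are

$$h_V=\max_{x,y}\{V(x,y)-V(x)-V(y)\},\qquad \delta_V=\min_{x\notin F}V(x).$$

Improving on Yao (2000), Robini *et al.* (2002, Corollary 4.1 and Note 4.2) proved that relaxation with a suitable logarithmic schedule has variation error

$$O\big(T^{-1/(1+h_V/\delta_V)}\big). \tag{1.2}$$

The target depends on $V$ only through $F$, whereas the rate depends on $V$ itself. For example, the penalty $1-\mathbf 1_F$ has $h_V/\delta_V\le1$. In Markov random fields and in quadratic binary optimization, however, an energy must be a sum of interactions of bounded order. Let $\mathcal P_k$ be the space of functions on a Boolean cube whose multilinear expansion has degree at most $k$. A penalty in $\mathcal P_k$ will be called a *$k$-penalty*, and a set that has one will be called *$k$-definable*.

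**Problem (choice of the penalty).** Given a $k$-definable set, how far can the exponent in (1.2) be improved by choosing the $k$-penalty and the schedule as well as possible?

We solve this problem in the worst case, up to a constant factor in the logarithm of the exponent. For every fixed $k\ge2$ and all large $n$, we construct a $k$-definable set $F\not\ni0$ all of whose $k$-penalties satisfy

$$V(y)\ge\big(1+n^{cn^k}\big)V(0)\qquad\text{whenever }1\le|y|\le cn. \tag{1.3}$$

Here $c>0$ depends only on $k$, and $|y|$ is the Hamming weight. If $q$ changes at most $cn$ bits at a time, the origin is therefore an infeasible trap that no $k$-penalty removes. No schedule (1.1) then gives relaxation an exponent above $n^{-cn^k}$. Conversely, the exponent $n^{-2kn^k}$ is attainable for every $k$-definable set. For a particular linear objective, our example requires doubly exponential time just to make $X_T$ feasible with probability above $21/22$.

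Lower bounds for Metropolis algorithms usually concern a prescribed energy; see, e.g., Jerrum (1992) and Chen *et al.* (2023). Catoni (1992) identified the optimal annealing exponent of a given landscape through the ratios of depth to energy of its traps, and our passage from (1.3) to a rate is an elementary instance of his principle. Among recent studies of penalties, Alessandroni *et al.* (2026) select the weight of a given penalty, and Kužel *et al.* (2026) discuss the barriers created by the standard quadratic penalty for a cardinality constraint. Our bound has to hold for all $k$-penalties at once.

The closest results we know concern threshold functions. Håstad (1994) and Alon and Vu (1997) showed that linear threshold functions may require weights $n^{\Omega(n)}$. Bounds of the form $n^{\Omega(n^k)}$ in degree $k$ are due to Podolskii (2009) for sign representations and to Babai *et al.* (2010) for representations as zero sets. We borrow their idea of chaining many ill-conditioned linear systems. Their polynomials change sign, so they are not penalties, and squaring doubles the degree. Moreover, large coefficients need not create a barrier: $\sum_i2^ix_i$ has critical height zero under single-bit flips. Our construction has to provide both nonnegativity in the same degree and a barrier in every direction.

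Section 2 relates convergence rates to ratios of penalty values. Section 3 constructs the set satisfying (1.3). Section 4 contains the consequences for relaxation, annealing and the Boolean quadric polytope.

## 2 General results

Adding a constant to $U$ does not affect the chain, so we assume $\min U=0$. The first estimate is uniform in the schedules.

**Proposition 2.1** *Let $V$ be a penalty and let $D\ge1$. Suppose that a state $o$ satisfies $V(y)\ge(1+D)V(o)$ for all $y\neq o$ with $q(o,y)>0$. If (1.1) holds and $X_0$ has law $\pi_{\beta_1,0}$, then*

$$\mathrm P(X_T=o)\ \ge\ \frac{e^{-2\beta_TU(o)}}{4\sum_xe^{-\beta_1U(x)}}\;T^{-1/D}.$$

*Proof.* Put $\beta_0=\beta_1$, $\theta_0=0$, $\phi_t=e^{-\beta_t(U+\theta_tV)}$ and $C=\sum_x\phi_0(x)$. We have $\phi_{t-1}\ge\phi_t$ and $\phi_tP_{\beta_t,\theta_t}=\phi_t$. By induction, the law $\nu_t$ of $X_t$ satisfies $\nu_t\ge\phi_t/C$.

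Let $b=\beta_TU(o)$, and let $s$ be the largest index in $\{0,\dots,T\}$ such that $\beta_s\theta_sDV(o)\le b+\ln(2T)$. Then

$$\nu_s(o)\ge C^{-1}e^{-b}e^{-(b+\ln(2T))/D}\ge(2C)^{-1}e^{-2b}\,T^{-1/D}.$$

For $t>s$ and any neighbor $y$ of $o$,

$$\beta_t\big(W_{\theta_t}(y)-W_{\theta_t}(o)\big)\ge-b+\beta_t\theta_tDV(o)>\ln(2T).$$

Each step after time $s$ thus leaves $o$ with probability at most $1/(2T)$. A chain that is at $o$ at time $s$ stays there until time $T$ with probability at least $1/2$. □

In the other direction, we use the determinant argument of Muroga *et al.* (1961).

**Proposition 2.2** *Let $F$ be $k$-definable and put $M=\dim\mathcal P_k$. Then $F$ has a $k$-penalty $V$ with*

$$\delta_V\ge1,\qquad \max V\le\Delta:=M^{M/2+1}.$$

*For every $U$ and $\beta>0$, relaxation with this penalty and a suitable constant $\theta=\theta(T)$ has variation error $O(T^{-1/(2^{n+1}\Delta)})$ from every initial state.*

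*Proof.* The polyhedron $\{V\in\mathcal P_k:V=0\text{ on }F,\ V\ge1\text{ off }F\}$ is nonempty and contains no line, so it has a vertex. The coefficients of this vertex solve a nonsingular $M\times M$ system whose matrix and right-hand side have entries in $\{0,1\}$. By Cramer's rule and Hadamard's inequality, they are at most $M^{M/2}$ in absolute value. This proves the first assertion.

Choose $x_0\in F$ with an infeasible neighbor. There is an $a>0$ such that, for large $\theta$, we have $P_{\beta,\theta}(x_0,x_0)\ge a$ and $P_{\beta,\theta}(x,y)\ge ae^{-\beta\theta\Delta}$ for all distinct neighbors $x,y$. Put $\ell=2^n$ and $\beta\theta=(\ln T)/(2\ell\Delta)$. Following a path to $x_0$ and waiting there gives

$$P_{\beta,\theta}^{\ell}(x,x_0)\ge a^\ell T^{-1/2}\qquad\text{for all }x.$$

By Doeblin's bound, the law of $X_T$ is within $(1-a^\ell T^{-1/2})^{\lfloor T/\ell\rfloor}$ of $\pi_{\beta,\theta}$. This decays faster than any power of $T$. Finally, $\|\pi_{\beta,\theta}-\pi_{\beta,\infty}\|_{\rm Var}=\pi_{\beta,\theta}(\Omega\setminus F)=O(e^{-\beta\theta})$. □

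## 3 A feasible set that forces a deep trap

Throughout this section $k\ge2$ is fixed, and implicit constants may depend on $k$.

**Theorem 3.1** *There is a constant $c>0$ such that, for every sufficiently large $n$, there is a $k$-definable set $F\subset\{0,1\}^n$ with $0\notin F$ for which every nonnegative $V\in\mathcal P_k$ vanishing on $F$ satisfies (1.3).*

We first build a polynomial $f$ that is determined up to scale by its zeros, equals $1$ at the origin, and is extremely negative at another point. We then add variables so that a penalty can compensate for this negative value only by raising a barrier around the origin.

### 3.1 Notation and preliminaries

We use two elementary facts.

**(F1)** If $\Psi\ge0$ and $g$ are functions on a finite set, then for large $H$ the function $g+H\Psi$ is positive wherever $\Psi>0$. It equals $g$ wherever $\Psi=0$.

**(F2)** A nonzero function of degree at most $d$ on $\{0,1\}^j$ is nonzero at no fewer than $2^{j-d}$ points.

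We also use the following theorem of Alon and Vu (1997): *the largest absolute value of an entry of the inverse of a nonsingular $m\times m$ matrix with entries in $\{0,1\}$ is $m^{(1/2+o(1))m}$.*

The next lemma lets us treat a block of bits as one integer variable. Split the coordinates of a cube as $(\xi,z)$, partition $z$ into blocks of sizes $n_1,\dots,n_b$, and let $\mathbf u(z)\in\mathbb Z^b$ list the Hamming weights of the blocks. Polynomials in $(\xi,\mathbf u)$ are understood to be multilinear in $\xi$.

**Lemma 3.1** *Let $Y$ be a set of pairs $(\xi,\mathbf u)$ with integer $u_j$ satisfying $d\le u_j\le n_j-d$ for all $j$. Suppose that no nonzero polynomial of degree less than $d$ vanishes on $Y$. If $V\in\mathcal P_d$ vanishes whenever $(\xi,\mathbf u(z))\in Y$, then $V(\xi,z)=p(\xi,\mathbf u(z))$ for a polynomial $p$ of degree at most $d$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. For two bits $z_i,z_j$ of the same block, put

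$$V'=V|_{z_i=1,z_j=0}-V|_{z_i=0,z_j=1}.$$

This function of the remaining bits has degree at most $d-1$. It vanishes over the translate $Y'$ of $Y$ in which the weight of that block is lowered by one. The block has lost two bits, so $Y'$ satisfies the hypotheses with $d-1$ in place of $d$.

By induction, $V'$ is a polynomial of degree at most $d-1$ in $\xi$ and the block weights. It vanishes on a translate of $Y$, so it is zero. Hence $V$ is symmetric within each block. The conclusion follows because the $i$th elementary symmetric function of a block of weight $u$ is $\binom ui$. □

### 3.2 A rigid polynomial with a large negative value

For a set $S$ of coordinates, $|x_S|$ denotes the number of ones of $x$ in $S$.

**Proposition 3.1** *For every sufficiently large odd $m$, there are an integer $N$ with $m\le N=O(m)$, a set $S$ of $2k$ coordinates, and a function $f\in\mathcal P_k$ on $\{0,1\}^N$ with the following properties. Put*

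$$\mathcal D=\{x:|x_S|<2k\},\qquad Z=\{x\in\mathcal D:f(x)=0\}.$$

(i) *$f\ge0$ on $\mathcal D$, $f(0)=1$, and $\min f\le-m^{m^k/3}$.*

(ii) *Every element of $\mathcal P_k$ that vanishes on $Z$ is a scalar multiple of $f$.*

(iii) *$f$ has degree exactly $k$. In particular, no nonzero element of $\mathcal P_{k-1}$ vanishes on $Z$.*

We begin with a system of equations for $k$-linear forms on $\mathbb R^{m+3}$. Write $e_1,\dots,e_{m+3}$ for the standard basis.

**Lemma 3.2** *For large odd $m$, there are a set $\mathcal E\subset\{0,1\}^{m+3}$ of size $O(m)$ containing $0$ and all basis vectors, a set $\mathcal T\subset\mathcal E^k$, two $k$-tuples $\mathbf p^{\rm in},\mathbf p^{\rm out}$ of basis vectors differing in every component, and a number $K\ge m^{m^k/3}$ such that:*

(i) *every $k$-linear form $B$ vanishing on $\mathcal T$ satisfies $B(\mathbf p^{\rm out})=-KB(\mathbf p^{\rm in})$;*

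(ii) *some such form $B^*$ has $B^*(\mathbf p^{\rm in})=1$.*

*Proof.* By the Alon–Vu theorem, after permuting rows and columns, there is a nonsingular $0/1$ matrix $R$ of order $m$ for which $G=(R^{-1})_{11}$ satisfies $|G|\ge m^{m/3}$. Regard its rows $r_1,\dots,r_m$ as vectors of $\mathbb R^{m+3}$ by appending zeros. Put $\varepsilon_j=e_{m+1}$ for even $j$ and $\varepsilon_j=e_{m+2}$ for odd $j$.

Since $m$ is odd, the grid $\{1,\dots,m\}^{k-1}$ has a Hamiltonian path from $(1,\dots,1)$ to $(m,\dots,m)$: inductively, traverse its layers alternately forwards and backwards. Identify its successive vertices with tuples $\mathbf c_1,\dots,\mathbf c_J$ of basis vectors, where $J=m^{k-1}$ is odd. Given $B$, let $\ell_j=B(\,\cdot\,,\mathbf c_j)$ and impose

$$\begin{aligned}
&\ell_j(r_1+\varepsilon_{j-1})=0,\quad \ell_j(r_i)=0\ \ (2\le i\le m),\quad \ell_j(e_1+\varepsilon_j)=0 &&(1\le j\le J),\\
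&\ell_j(\varepsilon_j)+\ell_{j+1}(\varepsilon_j)=0 &&(1\le j<J),\\
&\ell_J(e_{m+2}+e_{m+3})=0.
\end{aligned} \tag{3.1}$$

Each equation says that $B$ vanishes on one tuple of $0/1$ vectors. For the second line, this holds because $\mathbf c_j$ and $\mathbf c_{j+1}$ differ in a single component, where their sum has the form $e_i+e_{i+1}$. Let $\mathcal T$ be the set of these tuples. Only $O(m)$ distinct vectors occur as their components. Together with $0$ and the basis vectors, they form $\mathcal E$.

The first line of (3.1) gives $\ell_j(e_1)=-G\ell_j(\varepsilon_{j-1})$, and then $\ell_j(\varepsilon_j)=G\ell_j(\varepsilon_{j-1})$. The other two lines yield

$$\ell_J(e_{m+2})=G^J\ell_1(e_{m+1})=-\ell_J(e_{m+3}).$$

Take $\mathbf p^{\rm in}=(e_{m+1},\mathbf c_1)$ and $K=|G|^J$. Take $\mathbf p^{\rm out}=(e_{m+2},\mathbf c_J)$ if $G<0$, and $\mathbf p^{\rm out}=(e_{m+3},\mathbf c_J)$ otherwise. This proves (i).

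The $\mathbf c_j$ are distinct tuples of basis vectors, so the functionals $\ell_j$ can be prescribed independently. Starting from $\ell_1(e_{m+1})=1$, solve (3.1) successively for $j=1,\dots,J$ and set all remaining coefficients to zero. This proves (ii). □

*Proof of Proposition 3.1.* Enlarge $\mathcal T$ to include every tuple in $\mathcal E^k$ with a zero component. This does not affect Lemma 3.2. Put $\mathcal T'=\mathcal T\cup\{\mathbf p^{\rm in},\mathbf p^{\rm out}\}$. The last two tuples are not in $\mathcal T$, since $B^*$ is nonzero on them.

*Encoding.* For each $i=1,\dots,k$, introduce address bits $(a^i_p)_{p\in\mathcal E}$, a switch bit $s_i$, and data bits $b^i\in\{0,1\}^{m+3}$. Their total number is $N=k(|\mathcal E|+m+4)$. For $\mathbf p=(p_1,\dots,p_k)\in\mathcal E^k$ and $s\in\{0,1\}^k$, let $x(\mathbf p,s)$ be the state with switches $s$ and

$$a^i_p=\mathbf 1_{\{p=p_i\}},\qquad b^i=s_ip_i.$$

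The set $\mathcal A=\{x(\mathbf p,s):\mathbf p\in\mathcal T',\ s\in\{0,1\}^k\}$ has a $k$-penalty $\Psi$. To see this, put $y^i_j=\sum_pp(j)a^i_p$ and

$$\Psi_1=\sum_i\Big(\sum_pa^i_p-1\Big)^2,$$

$$\Psi_2=\sum_{i,j}\big(3b^i_j+s_iy^i_j-2b^i_js_i-2b^i_jy^i_j\big)+\sum_{\mathbf p\in\mathcal E^k\setminus\mathcal T'}\ \prod_ia^i_{p_i}.$$

Where $\Psi_1=0$, each $y^i_j$ is a bit. Each bracket in $\Psi_2$ is then nonnegative, and vanishes exactly when $b^i_j=s_iy^i_j$; this is the device of Rosenberg (1975). By (F1), we may take $\Psi=\Psi_2+H\Psi_1$ with $H$ large.

Put $x^{\rm in}=x(\mathbf p^{\rm in},\mathbf 1)$, $x^{\rm out}=x(\mathbf p^{\rm out},\mathbf 1)$ and $\mathcal A_0=\mathcal A\setminus\{x^{\rm in},x^{\rm out}\}$. For large $H'$, the polynomial

$$f_0=B^*(b^1,\dots,b^k)+H'\Psi\in\mathcal P_k$$

vanishes on $\mathcal A_0$, equals $1$ at $x^{\rm in}$, and is nonnegative except at $x^{\rm out}$.

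*A forced relation.* We claim that

$$g\in\mathcal P_k,\quad g|_{\mathcal A_0}=0\qquad\Longrightarrow\qquad g(x^{\rm out})=-Kg(x^{\rm in}). \tag{3.2}$$

Let $B(\mathbf p)$ be the coefficient of $s_1\cdots s_k$ in the multilinear expansion of $s\mapsto g(x(\mathbf p,s))$. A monomial of $g$ can contribute only if it contains a switch or data bit from each of the $k$ groups. Since its degree is at most $k$, it then contains exactly one from each group and no address bit. Thus $B$ extends to a function on $(\mathbb R^{m+3})^k$ that is affine in each argument.

This function vanishes on $\mathcal T$. Since $\mathcal E$ contains an affine basis, it vanishes whenever one argument is zero, and so it is $k$-linear. Moreover, $B(\mathbf p^{\rm in})=g(x^{\rm in})$ and $B(\mathbf p^{\rm out})=g(x^{\rm out})$, because the other settings of the switches give points of $\mathcal A_0$. Lemma 3.2(i) now gives (3.2).

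*Passing to a vertex.* Let $S$ consist of the $k$ address bits and the $k$ data bits that equal $1$ at $x^{\rm out}$. They all vanish at $x^{\rm in}$, and $x^{\rm out}$ is the only point of $\mathcal A$ outside $\mathcal D$. Complement the coordinates that equal $1$ at $x^{\rm in}$. This preserves degrees and $\mathcal D$, and makes $x^{\rm in}$ the origin. The polyhedron

$$\{g\in\mathcal P_k:\ g(0)=1,\ g=0\text{ on }\mathcal A_0,\ g\ge0\text{ on }\mathcal D\}$$

contains $f_0$. It contains no line, because $\mathcal D$ includes all points of weight at most $k$, and these determine an element of $\mathcal P_k$. Let $f$ be a vertex.

Property (i) follows from (3.2). If $g\in\mathcal P_k$ vanishes on $Z$, then $f\pm\epsilon(g-g(0)f)$ lies in the polyhedron for small $\epsilon$. Hence $g=g(0)f$, which is (ii). If $f$ had degree less than $k$, this identity applied to $g=x_if$ would give $x_if=0$ for every $i$. Then $f$ would vanish away from the origin, contrary to (i). This proves (iii). □

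### 3.3 Construction of the barrier

Take $N,S,f,\mathcal D,Z$ from Proposition 3.1, and put $A=4N+1$ and $\Sigma=\{0,1\}^{k-2}$. When $k=2$, the set $\Sigma$ has one element. Our final cube has the following coordinates:

- the bits $x\in\{0,1\}^N$ and selector bits $w\in\Sigma$;
- for each $\sigma\in\Sigma$, a block of at least $2kA$ bits, whose weight is denoted by $u_\sigma$;
- one block of exactly $2kA-1$ bits, whose weight is denoted by $v$.

Define the integer-valued linear forms

$$L_\sigma=2\Big(|x|+|w|+u_\sigma+\sum_{\tau\in\Sigma}u_\tau\Big)+A\big(A|x_S|-v\big),\qquad\sigma\in\Sigma, \tag{3.3}$$

and let

$$F=\{x\in Z,\ L_w\in\{0,1\}\}. \tag{3.4}$$

The function

$$\Gamma=\binom{L_w}2=\sum_{\sigma\in\Sigma}\mathbf 1_{\{w=\sigma\}}\binom{L_\sigma}2$$

belongs to $\mathcal P_k$. It is nonnegative because $L(L-1)\ge0$ for integer $L$, the observation behind the hypermetric inequalities (Deza and Laurent (1997)). If $x\notin\mathcal D$, then $A|x_S|-v\ge1$, and so

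$$L_w\ge A\qquad\text{whenever }x\notin\mathcal D. \tag{3.5}$$

Thus $\Gamma=0$ implies $x\in\mathcal D$. By (F1), $f+H\Gamma$ is nonnegative with zero set $F$ for large $H$. The next lemma shows that there is almost no other choice.

**Lemma 3.3** *For large $m$, every $V\in\mathcal P_k$ that vanishes on $F$ has the form*

$$V=\lambda f(x)+\sum_{\sigma\in\Sigma}H_\sigma\mathbf 1_{\{w=\sigma\}}\binom{L_\sigma}2 \tag{3.6}$$

*with real constants $\lambda$ and $H_\sigma$.*

*Proof.* Let $Y$ be the set of tuples $(x,w,(u_\sigma),v)$ that satisfy (3.4) and in which each block weight is at distance at least $k$ from both ends of its range. Let $p$ be a polynomial of degree at most $k$ in these variables that vanishes on $Y$. We show that $p$ has the form (3.6), and that it has degree exactly $k$ unless it is zero. Lemma 3.1 then completes the proof.

*Step 1: vanishing on hyperplanes.* Fix $x\in Z$, $w\in\Sigma$ and $\eta\in\{0,1\}$. Parametrize the real hyperplane $L_w=\eta$ by $j=v-A|x_S|$ and $(u_\sigma)_{\sigma\ne w}$. The remaining coordinate is given by

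$$4u_w=\eta+Aj-2\Big(|x|+|w|+\sum_{\sigma\ne w}u_\sigma\Big).$$

Let each $u_\sigma$ with $\sigma\ne w$ range over $\{2k,2k+2,\dots,4k\}$. Let $j$ range over the integers in $[k,5k+3]$ congruent to $2|x|+2|w|-\eta$ modulo $4$. Since $A\equiv1\pmod4$, the value of $u_w$ is an integer. For large $N$,

$$4k\le kA-2N-O(1)\le4u_w\le1+(5k+3)A\le4(2kA-k),$$

$$k\le v\le(2k-1)A+5k+3\le(2kA-1)-k.$$

All these points therefore belong to $Y$. They form a product grid with $k+1$ values of each parameter, so $p$ vanishes on the whole hyperplane.

*Step 2: a change of variables.* By (3.3), the $u_\sigma$ are linear functions of $x,w,v$ and the $L_\sigma$, because the identity matrix plus the all-ones matrix is invertible. This change of variables preserves degrees. Hence $p$ has a unique expansion

$$p=\sum_\alpha c_\alpha(x,w)\,v^{\alpha_*}\prod_{\sigma\in\Sigma}\binom{L_\sigma}{\alpha_\sigma},\qquad \deg p=\max_{\alpha:\,c_\alpha\ne0}\big(|\alpha|+\deg c_\alpha\big), \tag{3.7}$$

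where $\alpha=(\alpha_*,(\alpha_\sigma))$ is a multi-index with sum $|\alpha|$. Apply Step 1 with $\eta=0$ and then with $\eta=1$. Linear independence in the remaining variables gives

$$c_\alpha(x,w)=0\qquad\text{if }x\in Z\text{ and }\alpha_w\le1. \tag{3.8}$$

*Step 3: the coefficients.* For $\alpha=0$, (3.8) and Proposition 3.1(ii) give $c_0(x,w)=\lambda(w)f(x)$. Degrees add in a product of functions of disjoint sets of variables, and $\deg f=k$. Thus $\lambda$ is constant.

Now let $\alpha\ne0$ and $c_\alpha\ne0$. Then $\deg c_\alpha\le k-1$. By (3.8) and Proposition 3.1(iii), $c_\alpha(\cdot,w)$ is identically zero unless $\alpha_w\ge2$. It follows that $|\alpha|\ge2$ and that $c_\alpha$ is supported on at most $|\alpha|/2$ values of $w$.

Choose $x$ with $c_\alpha(x,\cdot)\ne0$. This function on $\{0,1\}^{k-2}$ has degree at most $k-|\alpha|$, so (F2) gives

$$2^{|\alpha|-2}\le|\alpha|/2.$$

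This forces $|\alpha|=2$. Hence $\alpha_\sigma=2$ for a single $\sigma$, and $c_\alpha=\mathbf 1_{\{w=\sigma\}}H_\sigma(x)$. The indicator already has degree $k-2$, so $H_\sigma$ is constant.

Thus $p$ has the form (3.6). By (3.7), every nonzero polynomial of this form has degree $k$. □

*Proof of Theorem 3.1.* The construction needs $O(m)$ bits, and any surplus can be placed in one of the blocks indexed by $\Sigma$. For every large $n$, we can therefore carry it out on exactly $n$ bits with $m=\Theta(n)$. The set $F$ is nonempty by Lemma 3.3, and it omits the origin because $f(0)=1$. It has the $k$-penalty $f+H\Gamma$.

Let $V\in\mathcal P_k$ be nonnegative and vanish on $F$, and write it as in (3.6). All the forms $L_\sigma$ vanish at the origin, so $\lambda=V(0)\ge0$.

Consider the state in which $x$ minimizes $f$, $w=\sigma$, all $u_\tau$ are zero, and $v=2kA-1$. Here $x\notin\mathcal D$, so $L_\sigma=2(|x|+|w|)+A\in[A,2A]$. Nonnegativity of $V$ at this state gives

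$$H_\sigma\ge\frac{m^{m^k/3}}{2A^2}\,V(0)\qquad\text{for every }\sigma\in\Sigma. \tag{3.9}$$

Now let $y$ be a state with $1\le|y|\le N$, and let $x,w,(u_\sigma),v$ be its coordinates and block weights. We claim that $V(y)\ge H_w$.

Suppose first that $x\in\mathcal D$. The first summand in (3.3) lies in $[0,4N]=[0,A-1]$. If $A|x_S|\ne v$, then $L_w\ge A$ or $L_w\le-1$. If $A|x_S|=v$, then $v=0$ because $v\le N<A$, and $y\ne0$ gives $L_w\ge2$. In either case $\binom{L_w}2\ge1$. Since $f(x)\ge0$, the claim follows.

Suppose next that $x\notin\mathcal D$. Let $y'$ be obtained from $y$ by setting all bits of the last block to $1$. This strictly decreases $L_w$, which remains at least $A$ by (3.5). Hence $V(y)\ge V(y')+H_w\ge H_w$.

Finally, $N\ge m=\Theta(n)$ and $A=O(n)$. The claim and (3.9) therefore imply (1.3) for a sufficiently small $c>0$. □

## 4 Main results

Fix $q$, $U$ and $\beta>0$. For a $k$-definable set $F$, let

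$$\kappa_k(F)=\inf\{h_V/\delta_V:\ V\text{ is a }k\text{-penalty for }F\}.$$

Let $E_T(F)$ be the infimum of

$$\max_{x\in\Omega}\big\|\mathrm P(X_T\in\cdot\mid X_0=x)-\pi_{\beta,\infty}\big\|_{\rm Var}$$

over all $k$-penalties for $F$ and all schedules $0\le\theta_1\le\dots\le\theta_T$, with $\beta_t\equiv\beta$. Both the penalty and the schedule may depend on $T$ and $U$. The optimal exponent is

$$\alpha_k(F)=\liminf_{T\to\infty}\frac{-\ln E_T(F)}{\ln T}.$$

**Theorem 4.1** *For every $k\ge2$, there is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $q$ be symmetric and irreducible, and suppose that it changes at most $cn$ bits in one step. Then, for every $U$ and every $\beta>0$,*

$$n^{cn^k}\le\max_F\kappa_k(F)\le n^{kn^k},\qquad\quad n^{-2kn^k}\le\min_F\alpha_k(F)\le n^{-cn^k},$$

*where $F$ ranges over the $k$-definable subsets of $\{0,1\}^n$.*

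*Proof.* For large $n$ we have $M\le n^k$ in Proposition 2.2. Hence $\Delta\le n^{kn^k}$ and $2^{n+1}\Delta\le n^{2kn^k}$. Since $h_V\le\max V$, that proposition gives the upper bound on $\kappa_k(F)$ and the lower bound on $\alpha_k(F)$ for every $F$.

Now take $c$ and $F$ from Theorem 3.1, put $D=n^{cn^k}$, and let $V$ be any $k$-penalty for $F$. Every path from the origin to $F$ visits a state with $V\ge(1+D)V(0)$. Thus $h_V\ge DV(0)\ge D\delta_V$.

Proposition 2.1 applies with $o=0$, a state to which $\pi_{\beta,\infty}$ gives no mass. Its bound holds for one initial law, and hence for at least one initial state. We obtain $E_T(F)\ge C'T^{-1/D}$, where $C'>0$ depends only on $U$ and $\beta$. Therefore $\alpha_k(F)\le1/D$. □

For a simple objective, the obstruction is already present at constant accuracy, and it applies to annealing as well.

**Corollary 4.1 (Running time)** *Let $c$ and $F$ be as in Theorem 3.1, let $q$ be as in Theorem 4.1, and put $U(x)=|x|\ln n$. Use any $k$-penalty for $F$ and any schedules (1.1) with $\beta_1\ge1$. If $X_0$ has the unconstrained Gibbs law $\pi_{\beta_1,0}$, then*

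$$\mathrm P(X_T\notin F)\ge\frac1{22}\qquad\text{for all }1\le T\le2^{\,n^{cn^k}}.$$

*Proof.* We have $U(0)=0$ and $\sum_xe^{-\beta_1U(x)}\le(1+1/n)^n\le e$. With $D=n^{cn^k}$ and $T\le2^D$, Proposition 2.1 gives $\mathrm P(X_T=0)\ge1/(8e)>1/22$. □

The Boolean quadric polytope (Padberg (1989)) is the convex hull of the vectors $((x_i)_i,(x_ix_j)_{i<j})$ with $x\in\{0,1\}^n$. Its valid inequalities are the statements $V\ge0$ with $V\in\mathcal P_2$.

**Corollary 4.2 (Facets)** *There is a constant $c>0$ such that, for large $n$, the Boolean quadric polytope has a facet whose defining inequality $V\ge0$, when written with integer coefficients, has all $n$ linear coefficients at least $n^{cn^2}$.*

*Proof.* Take $F$ from Theorem 3.1 with $k=2$, and choose a vertex $V$ of the polyhedron

$$\{V\in\mathcal P_2:\ V\ge0,\ V|_F=0,\ V(0)=1\}.$$

As in Proposition 3.1(ii), every quadratic that vanishes on the zero set of $V$ is a multiple of $V$. Thus $V\ge0$ defines a facet. A positive multiple with integer coefficients has $V(0)\ge1$, and its coefficient of $x_i$ is $V(e_i)-V(0)\ge n^{cn^2}$ by (1.3). □

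**Note 4.1** The determinant argument of Proposition 2.2 describes every facet with integer coefficients of size $\exp(O(n^2\ln n))$. The order of the logarithm in Corollary 4.2 is therefore optimal.

**Note 4.2** By Theorem 4.1, the exponent in (1.2), evaluated at a nearly optimal $k$-penalty, is $\exp(-\Theta(n^k\ln n))$ in the worst case, and so is the true optimal exponent. On this scale, neither a sharper analysis nor a horizon-dependent nondecreasing schedule can improve the result of Robini *et al.* (2002). The restriction $k\ge2$ is necessary, since a linear penalty has $h_V=0$ under single-bit flips.

**Note 4.3** The lower bounds concern specially constructed sets, and penalties of degree at most $k$ on the original variables. They do not cover auxiliary variables or non-monotone schedules. We do not know whether a $2$-definable set can force an exponentially large ratio $h_V/\delta_V$ on all penalties of a prescribed larger degree.
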